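# A Short Proof of the Limit Theorem for Kernel Change Point Analysis of Conditional Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the large sample behavior of KCD, the statistic introduced by Nie and Nicolae for locating a change in the conditional distribution of a response given a covariate. We give a short, self-contained proof of their main theorem. The statistic evaluates its two regression estimates only at the observed covariates, so a union bound can replace uniform convergence over the covariate space. The null and alternative cases then follow from a single estimate, which also gives uniformity in the split point and a rate under the alternative. We separately resolve a discrepancy between two expressions for the statistic in the original paper.

## 1 Introduction

When observations come in pairs $(x_i,y_i)$, a basic change point (CP) question is whether the law of $y_i$ given $x_i$ stays the same along the sequence. An analyst may ask, for instance, whether a stock index has begun to react differently to foreign markets. Nie and Nicolae [1] split the sample at a candidate time $t$, estimate the conditional mean embedding on each side, and average the squared distance between the estimates. Their main result, Theorem 5.1 of [1], gives an almost sure rate for this average when nothing changes, and its almost sure limit when a change occurs.

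The average is taken over the same covariates that were used for estimation. To handle this randomness, [1] calls for bounds that are uniform over the covariate space, and controls that space through its Kolmogorov entropy.

We show that such bounds are unnecessary. Our proof (i) conditions on one evaluation point at a time, which affects only one summand; (ii) removes the random denominator by an algebraic identity; and (iii) centers both estimates at their smoothed means, so that one estimate covers both hypotheses. The only concentration inequality needed is proved in a few lines from $e^s\le1+s+s^2$. We use no covering argument, no convergence theorem for kernel regression, and no lemma of [1].

## 2 Related Work

**Changes in conditional distributions.** The problem, statistic, assumptions and limit theorem are due to [1], and we know of no other proof of that theorem. Our comparison rests on the account of the proof in Sections 4.2 and 5 of [1]; we did not have access to its supplement. Huang et al. [2] study a related problem by conditional randomization and use KCD as a baseline.

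**Uniform rates for kernel regression.** Ferraty et al. [3] obtain uniform rates for kernel regression with functional responses under small ball and entropy conditions. This is the kind of result our argument avoids.

**Bounds at the sample points.** Conditioning on a sample point, applying Bernstein's inequality and taking a union bound is a standard device for graph Laplacians; see Hein, Audibert and von Luxburg [4]. We borrow it here. Comparing a regression CUSUM with a smoothed population version appears in Berrett and Yu [5].

**Exponential inequalities in Hilbert space.** Lemma A.1 is a Bernstein-type bound of a known kind, with sharper versions in Pinelis [6]. The smoothed norm $\sqrt{1+\|v\|^2}$ in its proof is borrowed from exponential estimates for Hilbert-valued diffusions, as in Chow and Menaldi [7]. Our contribution is the reduction of the theorem of [1] to these elementary ingredients.

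## 3 Problem Statement

Let $(x_i,y_i)$, $1\le i\le n$, be independent pairs in $\mathcal X\times\mathcal Y$, where $(\mathcal X,d)$ is a semi-metric space and each $x_i$ has law $F_X$. Fix $0<\rho_0\le\rho^*\le\rho_1<1$ and let $\tau^*=\lceil n\rho^*\rceil$. The hypotheses are:

- (Null) $y_i\mid x_i\sim F^0_{Y|X=x_i}$ for all $i$.
- (Alternative) $y_i\mid x_i\sim F^0_{Y|X=x_i}$ for $i\le\tau^*$, and $y_i\mid x_i\sim F^1_{Y|X=x_i}$ for $i>\tau^*$.

Let $k_Y$ be a kernel on $\mathcal Y$ with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(y)=k_Y(y,\cdot)$. Put
$$
f_j(x)=\int\phi\,dF^j_{Y|X=x},\qquad g=f_0-f_1,\qquad \Delta=\mathbb E\|g(X)\|^2 .
$$
Under the null we set $f_1=f_0$, so that $g=0$.

**Notations.** Throughout, $X\sim F_X$, and $\|\cdot\|$ is the norm of the Hilbert space at hand. For $u:\mathcal X\to\mathcal H$, let $\|u\|_n^2=n^{-1}\sum_{l=1}^n\|u(x_l)\|^2$. The entropy $\psi_{\mathcal X}(\eta)$ is the logarithm of the least number of open $\eta$-balls covering $\mathcal X$. We write $Z_n=O_{\rm a.s.}(u_n)$ if $\limsup|Z_n|/u_n<\infty$ almost surely, and $Z_n=o_{\rm a.s.}(1)$ if $Z_n\to0$ almost surely. As usual, $d$ is jointly measurable and Hilbert-valued variables are strongly measurable.

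## 4 Methodology

**Defining $\tilde\Delta_t$.** Take a kernel $k_X$ and bandwidths $h=h_n\to0$, and write
$$
K(x,x')=k_X\big(d(x,x')/h\big),\qquad p(x)=\mathbb E K(x,X).
$$
The Nadaraya-Watson (NW) estimate from a block $I\subset\{1,\dots,n\}$ is
$$
\hat f_I(x)=\frac{\sum_{i\in I}K(x,x_i)\phi(y_i)}{\sum_{i\in I}K(x,x_i)},
$$
with $0/0=0$. For the blocks $I_-=\{1,\dots,t\}$ and $I_+=\{t+1,\dots,n\}$, the statistic is
$$
\tilde\Delta_t=\|\hat f_{I_-}-\hat f_{I_+}\|_n^2. \tag{1}
$$
This is definition (6) of [1] after the substitution of $k_Y(y_i,y_j)$ for $y_iy_j$ prescribed in Section 4.2 there.

**A second normalization.** Equations (10)–(12) of [1] are presented as the expansion of this definition. However, the printed weights, which also appear in Algorithm 2 there, are normalized at the data point rather than at the evaluation point. Taken literally, they give
$$
\tilde\Delta^\circ_t=\|\hat f^\circ_{I_-}-\hat f^\circ_{I_+}\|_n^2,\qquad
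\hat f^\circ_I(x)=\sum_{i\in I}\frac{K(x,x_i)\,\phi(y_i)}{\sum_{j\in I}K(x_i,x_j)}. \tag{2}
$$
The theorem of [1] has to be read as a statement about (1), since its second part can fail for (2). Proposition 1 gives the exact behavior of (2).

## 5 Theory

We work under the assumptions of [1], restated here.

**Assumption 1** (small balls). *There are a non-decreasing function $m$ and constants $C_1,C_2>0$ such that $0<C_1m(\eta)\le\mathbb P(d(x,X)\le\eta)\le C_2m(\eta)$ for all $x\in\mathcal X$ and $\eta>0$.*

**Assumption 2** (smoothness). *For some $C_3<\infty$, $b>0$ and all $x,x'$,*
$$
\|f_0(x)-f_0(x')\|+\|f_1(x)-f_1(x')\|\le C_3\,d(x,x')^b .
$$

**Assumption 3** (covariate kernel). *The kernel $k_X$ has support $[0,1)$, meaning that it is positive there and zero elsewhere, and it is bounded and Lipschitz on its support. If its limit $k_X(1-)$ is zero, then $C_4<k_X'<C_5<0$ on $[0,1)$, and $\int_0^\eta m(u)\,du>C_6\,\eta\, m(\eta)$ for some $C_6>0$ and all small $\eta$.*

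**Assumption 4** (response kernel). *The kernel $k_Y$ is symmetric, positive definite, continuous and bounded.*

**Assumption 5** (entropy). *(a) For small $\eta$, $0\le m'(\eta)<C_7$. (b) For large $n$,*
$$
\frac{(\log n)^2}{nm(h)}<\psi_{\mathcal X}\Big(\frac{\log n}{nm(h)}\Big)<\frac{nm(h)}{\log n}.
$$
*(c) For some $\beta>1$, $\sum_{n\ge2}\exp\{(1-\beta)\psi_{\mathcal X}(n^{-1}\log n)\}<\infty$.*

Comparing the outer terms in (b) gives $nm(h)>(\log n)^{3/2}$, so
$$
r_n:=\sqrt{\frac{\log n}{nm(h)}}\longrightarrow0 .
$$

**Theorem 5.1.** *Under Assumptions 1–5, the following hold uniformly over $t=\lceil n\rho\rceil$ with $\rho\in[\rho_0,\rho_1]$.*

*(1) Under the null, $\tilde\Delta_t=O_{\rm a.s.}(r_n^2)$, and consequently*
$$
\tilde\Delta_t=O_{\rm a.s.}\left(\frac{\psi_{\mathcal X}(t^{-1}\log t)}{t\,m(h)}+\frac{\psi_{\mathcal X}\big((n-t)^{-1}\log(n-t)\big)}{(n-t)\,m(h)}\right). \tag{3}
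$$

*(2) Under the alternative,*
$$
\tilde\Delta_t-\delta(\rho)\Delta=O_{\rm a.s.}(r_n+h^b)=o_{\rm a.s.}(1),\qquad
\delta(\rho)=\begin{cases}(1-\rho^*)^2/(1-\rho)^2,&\rho\le\rho^*,\\ (\rho^*)^2/\rho^2,&\rho>\rho^*.\end{cases}
$$

The complete proof is in Appendix A.

**Remark 5.1.** *Theorem 5.1 of [1] consists of (3) for each fixed $\rho$, and the $o_{\rm a.s.}(1)$ statement for each fixed $\rho\ne\rho^*$. Both are contained in the theorem above.*

**Remark 5.2.** *Uniformity in $t$ gives consistent localization. The continuous function $\rho(1-\rho)\delta(\rho)$ increases strictly up to $\rho^*$ and then decreases strictly. Hence, if $\Delta>0$, any maximizer $\hat\tau$ of $t(n-t)\tilde\Delta_t/n$ over the above range satisfies $\hat\tau/n\to\rho^*$ almost surely.*

The next result concerns the second normalization and is not needed for Theorem 5.1. It is proved in Appendix B. Let $q_n(x)=\mathbb E[K(x,X)/p(X)]$.

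**Proposition 1.** *(a) Under Assumptions 1–5, part (1) of Theorem 5.1 holds for $\tilde\Delta_t^\circ$, and under the alternative*
$$
\tilde\Delta^\circ_t=\delta(\rho)\,\mathbb E\big[q_n(X)^2\|g(X)\|^2\big]+O_{\rm a.s.}(r_n+h^b).
$$

*(b) If in addition $\mathcal X\subset\mathbb R^\nu$ carries the Euclidean distance and $F_X$ has a Lebesgue density that is continuous $F_X$-almost everywhere, then $\tilde\Delta^\circ_t\to\delta(\rho)\Delta$ almost surely.*

*(c) There is a model satisfying Assumptions 1–5 in which $\tilde\Delta^\circ_t$ converges almost surely to a limit strictly larger than $\delta(\rho)\Delta$.*

## 6 Conclusion and Discussion

The limit theorem for KCD needs control of the NW estimates only at the $n$ observed covariates. The probabilistic argument uses bounded kernels and the condition $n\inf_xp(x)/\log n\to\infty$. Smoothness serves only to identify the limit under the alternative, and the size of the entropy serves only to put the null rate in the form (3). The argument does rely on independence and on a bounded $k_Y$, and it does not give a limiting null distribution.

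## Appendix A: Proof of Theorem 5.1

Rescaling $k_X$ does not change the statistic, and rescaling $k_Y$ multiplies $\tilde\Delta_t$ and $\Delta$ by the same constant. So we assume $0\le K\le1$ and $\|\phi\|\le1$.

**Lemma A.1.** *For finitely many independent, centered, Hilbert-valued variables $\xi_i$ with $\|\xi_i\|\le\frac12$,*
$$
\mathbb E\exp\Big\|\sum_i\xi_i\Big\|\le\exp\Big(1+3\sum_i\mathbb E\|\xi_i\|^2\Big).
$$

*Proof.* Let $R(v)=\sqrt{1+\|v\|^2}\ge\max(1,\|v\|)$. For fixed $v$, concavity of the square root gives
$$
R(v+\xi_i)-R(v)\le s:=\frac{\langle v,\xi_i\rangle}{R(v)}+\frac{\|\xi_i\|^2}{2}.
$$
Here $|s|\le\frac54\|\xi_i\|\le1$ and $\mathbb Es=\frac12\mathbb E\|\xi_i\|^2$. Thus $\mathbb Ee^s\le\mathbb E(1+s+s^2)\le1+3\mathbb E\|\xi_i\|^2$, and so
$$
\mathbb Ee^{R(v+\xi_i)}\le e^{R(v)}\exp(3\mathbb E\|\xi_i\|^2).
$$
Integrate out the $\xi_i$ one at a time and use $R(0)=1$. ∎

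**Lemma A.2.** *Let $K:\mathcal X^2\to[0,1]$ be any measurable function with $p(x)=\mathbb EK(x,X)\ge\mu>0$ for all $x$. Suppose $n\ge2$ and $\varepsilon:=\sqrt{\log n/(n\mu)}\le\frac14$. Let $(x_i,z_i)_{i\le n}$ be independent pairs, with $x_i\sim F_X$ and $z_i$ in the unit ball of a Hilbert space. For a nonempty block $I$ and nonrandom $x$, put*
$$
T_I(x)=\frac1{|I|}\sum_{i\in I}\frac{K(x,x_i)}{p(x)}z_i,\qquad \bar T_I(x)=\mathbb E\,T_I(x).
$$
*Then, with probability at least $1-en^{-3}$,*
$$
\max_{l\le n}\|T_I(x_l)-\bar T_I(x_l)\|\le 8\varepsilon n/|I| .
$$

*Proof.* For nonrandom $x$, set
$$
\xi_i(x)=\frac{\mu\varepsilon}{p(x)}\Big(K(x,x_i)z_i-\mathbb E[K(x,x_i)z_i]\Big).
$$
Then $\|\xi_i(x)\|\le2\varepsilon\le\frac12$. Since $K^2\le K$, also $\mathbb E\|\xi_i(x)\|^2\le\mu^2\varepsilon^2/p(x)\le n^{-1}\log n$. For each $l$, Lemma A.1 and Markov's inequality give
$$
\mathbb P\Big(\Big\|\sum_{i\in I\setminus\{l\}}\xi_i(x)\Big\|>7\log n\Big)\le en^3\cdot n^{-7}=en^{-4}.
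$$
The pairs in this sum are independent of $x_l$, so the bound remains valid at $x=x_l$. The omitted term, if any, has norm at most $\frac12\le\log n$. By a union bound, with probability at least $1-en^{-3}$ we have $\|\sum_{i\in I}\xi_i(x_l)\|\le8\log n=8n\mu\varepsilon^2$ for all $l$. Divide by $|I|\mu\varepsilon$. ∎

*Proof of Theorem 5.1.*

**Bounding $p$ from below.** We claim that $p\ge\mu:=c\,m(h)$ for a constant $c>0$ and all large $n$. If $k_X(1-)>0$, then $k_X$ is bounded away from zero on $[0,1)$, and $\mathbb P(d(x,X)<h)\ge C_1m(h)$ by Assumption 1 and the continuity of $m$ from Assumption 5(a). If $k_X(1-)=0$, then $k_X(u)\ge|C_5|(1-u)_+$, so
$$
p(x)\ge\frac{|C_5|}{h}\int_0^h\mathbb P(d(x,X)\le u)\,du\ge|C_5|\,C_1C_6\,m(h).
$$
This proves the claim. Lemma A.2 therefore applies for large $n$, with $\varepsilon=r_n/\sqrt c\to0$.

**One estimate for both hypotheses.** Define the linear smoother $Su(x)=\mathbb E[K(x,X)u(X)]/p(x)$. Let $f_I$ be the average over $i\in I$ of the map $f_0$ or $f_1$ that governs observation $i$.

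Write $N_I$ for $T_I$ when $z_i=\phi(y_i)$, and $D_I$ for $T_I$ when $z_i=1$. Their means are $Sf_I$ and $1$. Since $N_I=D_I\hat f_I$,
$$
\hat f_I-Sf_I=(1-D_I)\hat f_I+(N_I-Sf_I),\qquad\text{where }\|\hat f_I\|\le1 .
$$
Apply Lemma A.2 to $N_I$ and $D_I$ for all the blocks $I_\pm$ with $t$ in the stated range. There are at most $2n$ such blocks, and $n/|I|$ is bounded over them. The total failure probability is at most $4en^{-2}$, which is summable. By the Borel–Cantelli lemma, $\|\hat f_{I_\pm}-Sf_{I_\pm}\|_n=O_{\rm a.s.}(r_n)$ uniformly in $t$.

Counting the pre-change indices in each block gives
$$
f_{I_-}-f_{I_+}=a_t\,g,\qquad a_t=\begin{cases}(n-\tau^*)/(n-t),&t\le\tau^*,\\ \tau^*/t,&t>\tau^*.\end{cases}
$$
The triangle inequality for $\|\cdot\|_n$ now yields, uniformly in $t$,
$$
\tilde\Delta_t^{1/2}=a_t\|Sg\|_n+O_{\rm a.s.}(r_n). \tag{4}
$$

**Under the null.** Here $g=0$, so (4) gives $\tilde\Delta_t=O_{\rm a.s.}(r_n^2)$. The terms of the convergent series in Assumption 5(c) are non-increasing for $n\ge3$, so they are eventually at most $1/n$. Taking logarithms, for all large $t\le n$,
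$$
(\beta-1)\,\frac{\psi_{\mathcal X}(t^{-1}\log t)}{t\,m(h)}\ge\frac{\log t}{t\,m(h)}\ge r_n^2 .
$$
This proves (3).

**Under the alternative.** Since $Sg(x)$ averages $g$ over points within distance $h$ of $x$, Assumption 2 gives $\|Sg-g\|_n\le C_3h^b$. Lemma A.2 with $K\equiv1$, $I=\{1,\dots,n\}$ and $z_i=\|g(x_i)\|^2/4$ gives $\|g\|_n^2=\Delta+O_{\rm a.s.}(r_n)$, again by Borel–Cantelli. Finally, $a_t^2=\delta(\rho)+O(1/n)$ uniformly in $\rho$, and $1/n=O(r_n)$. As $a_t\le1$ and $\|g\|\le2$, squaring (4) gives
$$
\tilde\Delta_t=\delta(\rho)\Delta+O_{\rm a.s.}(r_n+h^b).\qquad∎
$$

## Appendix B: Proof of Proposition 1

We keep the normalization and notation of Appendix A. Since $p\le C_2m(h)$, we have $q_n\le p/\mu\le C_2/c$.

**Part (a).** Let $z_i=\mu\,\phi(y_i)/p(x_i)$, which has norm at most 1. Then
$$
\hat f_I^\circ(x)=\frac{p(x)}{\mu}\cdot\frac1{|I|}\sum_{i\in I}\frac{K(x,x_i)}{p(x)}\,\frac{z_i}{D_I(x_i)} .
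$$
Appendix A shows that $\max_i|D_I(x_i)-1|=O_{\rm a.s.}(r_n)$, uniformly over the blocks. At $x=x_l$, the nonnegative weights $K(x_l,x_i)/(|I|p(x_l))$ sum to $D_I(x_l)=O_{\rm a.s.}(1)$. Replacing each $D_I(x_i)$ by 1 therefore costs $O_{\rm a.s.}(r_n)$. Lemma A.2 and Borel–Cantelli then give
$$
\|\hat f_I^\circ-S^\circ f_I\|_n=O_{\rm a.s.}(r_n),\qquad S^\circ u(x):=\mathbb E\big[K(x,X)u(X)/p(X)\big].
$$
So (4) holds for $\tilde\Delta_t^\circ$ with $S^\circ$ in place of $S$, which settles the null case.

Under the alternative, $\|S^\circ g(x)-q_n(x)g(x)\|\le C_3h^bq_n(x)$. Lemma A.2 with $K\equiv1$, applied to a constant multiple of $q_n(x_i)^2\|g(x_i)\|^2$, gives
$$
\|q_ng\|_n^2=\mathbb E\big[q_n(X)^2\|g(X)\|^2\big]+O_{\rm a.s.}(r_n).
$$
Squaring as before proves (a).

**Part (b).** At $F_X$-almost every $x$, the density $\pi$ is positive and continuous. For such $x$, uniformly over $d(x,x')\le h$,
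$$
p(x')=h^\nu\big(\pi(x)+o(1)\big)\int_{\mathbb R^\nu}k_X(|u|)\,du .
$$
Hence $p(x')/p(x)\to1$ uniformly on this ball, and $q_n(x)\to1$. Apply (a) and bounded convergence.

**Part (c).** Let $\mathcal X$ be the middle-thirds Cantor set and $F_X$ the Cantor measure. Let $d(x,x')=|x-x'|^\alpha$ with $\alpha=\log2/\log3$. Each of the $2^j$ cells of level $j$ has mass and diameter $2^{-j}$, and distinct cells are at distance at least $2^{-j}$. So Assumption 1 holds with $m(\eta)=\min(\eta,1)$, and $\psi_{\mathcal X}(\eta)=\log(1/\eta)+O(1)$ as $\eta\to0$.

Take $k_X(u)=(1-u)_+$, a Gaussian $k_Y$ on $\mathbb R$, and $h=2^{-j}$ with $j=\lceil\frac12\log_2n\rceil$. Let $y_i=0$ up to the change and $y_i=1$ afterwards. Then $f_0,f_1$ are distinct constants and $nm(h)\asymp\sqrt n$. Assumptions 2–5 hold, with $\beta=3$.

The kernel $K$ vanishes between distinct cells of level $j$. Rescaling one such cell onto $\mathcal X$ turns $K$ into $K_*(u,v)=1-|u-v|^\alpha$. Thus $q_n(X)$ has, for every $n$, the law of $q_*(X)$, where
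$$
p_*(u)=\mathbb EK_*(u,X),\qquad q_*(u)=\mathbb E\big[K_*(u,X)/p_*(X)\big].
$$
Both functions are positive and continuous, and $\mathbb Eq_*(X)=1$ by the symmetry of $K_*$.

We have $p_*(1/3)>p_*(0)$. Indeed, the left half of $\mathcal X$ contributes equally to both values by reflection, while every point of the right half is closer to $1/3$. So $p_*$ is not constant. Let $u_0$ minimize it over $\mathcal X$. Since $F_X$ has full support and $K_*(u_0,X)>0$ almost surely,
$$
q_*(u_0)<\mathbb EK_*(u_0,X)/p_*(u_0)=1 .
$$
By continuity, $q_*(X)<1$ with positive probability, and therefore $\mathbb Eq_*(X)^2>1$. Part (a) gives, almost surely,
$$
\tilde\Delta_t^\circ\longrightarrow\delta(\rho)\,\Delta\;\mathbb Eq_*(X)^2>\delta(\rho)\Delta .\qquad∎
$$
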